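# Scalable K-Means++: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The $k$-means|| algorithm of Bahmani, Moseley, Vattani, Kumar, and Vassilvitskii is a standard way to initialize $k$-means in parallel. After logarithmically many rounds of sampling, it reduces the input to a small weighted instance and loses only a constant factor in the approximation. The original proof of this fact uses linear programming duality, and the later proofs rest on the key lemma from the analysis of $k$-means++. In this work we give a proof that needs neither. It applies one elementary inequality twice, before and after a round, and then sums over the optimal clusters. The proof is self-contained, covers every oversampling factor, and improves both constants in the original bound for a round.

## 1. INTRODUCTION

The quality of a $k$-means clustering depends heavily on the centers from which the local search starts. The $k$-means++ algorithm [2] draws these centers one at a time, each with probability proportional to its squared distance from those already drawn. This gives an $O(\log k)$-approximation in expectation, but it reads the data $k$ times.

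Bahmani et al. [4] removed this bottleneck with $k$-means||, which samples about $\ell$ points per round, for $\ell=\Omega(k)$, and reclusters the sample at the end. Their main theorem says that reclustering with an $\alpha$-approximation algorithm yields an $O(\alpha)$-approximation for the whole input. The substance of the theorem is a bound for a single round. If $\phi$ and $\phi'$ are the costs before and after the round and $\phi^*$ is the optimal cost, then

$$E[\phi']\le 8\phi^*+\frac{1+\beta}{2}\,\phi,\qquad \beta=\exp\left(-(1-e^{-\ell/(2k)})\right).\tag{1.1}$$

The difficulty is that the algorithm favors points that are far from the current centers, and such a point may be a poor center for its own optimal cluster. The earlier analyses deal with this by averaging the quality of a sampled point over the non-uniform sampling distribution.

### 1.1 Our contributions

We show that this averaging is unnecessary. The main idea is to measure each optimal cluster by its *excess*, the part of its cost above five times its optimal cost. A single inequality shows both that the central points of a cluster carry sampling weight at least proportional to its excess, and that sampling any one of them removes the excess. This leads directly to

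$$E[\phi']\le 5\phi^*+\frac{4k}{4k+\ell}\,\phi .$$

The analysis has the following features:

- It implies (1.1) for all $k$ and $\ell$, and hence the main theorem of [4].
- It relies on no earlier result about clustering. We also prove the reclustering step.
- It treats all clusters alike. There is no split into heavy and light clusters, no separate case for a nearly optimal solution, and no auxiliary random process.

## 2. RELATED WORK

We first discuss the earlier analyses of $k$-means||, and then the ideas that we borrow.

Bahmani et al. [4] sort each optimal cluster by distance to its centroid and constrain the distribution of the first sampled point by a linear program. They bound this program through its dual, estimate the resulting weighted average, and treat heavy and light clusters separately.

The later proofs build on a lemma of Arthur and Vassilvitskii [2]: a center drawn from a cluster in proportion to current cost leaves that cluster with at most 8 times its optimal cost in expectation. Bachem, Lucic, and Krause [3] used it to obtain bounds for any number of rounds when $\ell\ge k$. Makarychev, Reddy, and Shan [8] improved the 8 to 5 and coupled the algorithm with a Poisson variant. Both papers obtain smaller contraction factors than ours; our aim is a simpler proof, not the best constants.

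The simplest proof we know of is the one-page argument of Rozhoň [9]. It applies Markov's inequality to the lemma of [2] to find points whose selection "settles" a cluster, and splits the unsettled clusters into heavy and light ones. For $\ell\ge k$ and $\phi\ge20\phi^*$, it shows that the expected unsettled cost contracts by a factor of $49/50$. We keep its plan of bounding the probability that a round misses a set of good points. We drop the lemma of [2], the split, and both conditions, and we recover the constants of (1.1).

The use of a ball around the centroid to analyze adaptive sampling is not new; see Aggarwal, Deshpande, and Kannan [1]. The closest precursor of our Lemma 4 is due to Lattanzi and Sohler [7], who use the same ball as we do and show that it carries a constant fraction of the cost of a sufficiently expensive cluster. Recently, Kaplan and Naori [6] analyzed sequential $k$-means++ by setting aside, in each cluster, sampling mass up to a constant times its optimal cost; this is similar in spirit to the excess. Summing over clusters by concavity appears in [8], and the reclustering argument is the standard one of Guha et al. [5]. Our contribution is to state the ball estimate, unconditionally, as a bound on the excess, and to observe that in this form it accounts for an entire round.

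## 3. THE ALGORITHM

In this section we fix notation (Section 3.1), recall the algorithm and state its guarantee (Section 3.2), and outline the proof (Section 3.3).

### 3.1 Notation and background

Let $X$ consist of $n\ge k$ points in Euclidean space. For a finite nonempty set $\mathcal S$ of centers and $Y\subseteq X$, write

$$d(x,\mathcal S)=\min_{c\in\mathcal S}\|x-c\|,\qquad \phi_Y(\mathcal S)=\sum_{y\in Y}d^2(y,\mathcal S).$$

Let $\mathcal C^*$ minimize $\phi_X$ among sets of at most $k$ centers, and let $\phi^*=\phi_X(\mathcal C^*)$. Fix an optimal partition of $X$ into $k$ nonempty clusters. For a cluster $A$ with centroid $\mu_A$, let $\phi_A^*=\sum_{a\in A}\|a-\mu_A\|^2$, so that $\phi^*=\sum_A\phi^*_A$.

We use two elementary facts. The triangle inequality and $(a+b)^2\le2a^2+2b^2$ give, for all points $u,v$,

$$d^2(u,\mathcal S)\le 2\|u-v\|^2+2d^2(v,\mathcal S).\tag{3.1}$$

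Expanding the squares gives $\sum_{a\in A}\|a-c\|^2=\phi_A^*+|A|\,\|\mu_A-c\|^2$ for every $c$. Taking $c\in\mathcal S$ nearest to $\mu_A$, we get

$$\phi_A(\mathcal S)\le\phi_A^*+|A|\,d^2(\mu_A,\mathcal S).\tag{3.2}$$

### 3.2 The initialization algorithm: $k$-means||

The algorithm has an oversampling factor $\ell>0$ and runs for $r$ rounds, where $r$ may depend on the initial cost $\psi$.

---
**Algorithm 1** $k$-means|| initialization [4].

1. Let $\mathcal C$ consist of one uniformly random point of $X$, and let $\psi=\phi_X(\mathcal C)$.
2. Repeat $r$ times: put each $x\in X$ into a new set $\mathcal C'$ independently with probability $p_x=\min\{1,\ \ell\, d^2(x,\mathcal C)/\phi_X(\mathcal C)\}$, and replace $\mathcal C$ by $\mathcal C\cup\mathcal C'$. (If $\phi_X(\mathcal C)=0$, nothing is sampled.)
3. Assign each $x\in X$ to a nearest center $\pi(x)\in\mathcal C$, and weight each center by the number of points assigned to it.
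4. Cluster the weighted set $\mathcal C$ and return the resulting set $\mathcal K$ of at most $k$ centers.

---

Each round adds at most $\ell$ centers in expectation. Our bounds hold for every outcome of Step 1, so we regard the first center and $\psi$ as fixed. The main theorem of [4], with explicit constants, is the following.

**THEOREM 1.** *Let $\phi^*>0$ and $r\ge\log(\psi/\phi^*)/\log(1+\frac{\ell}{4k})$. If Step 4 uses an $\alpha$-approximation algorithm, whose guarantee may be in expectation, then*

$$E[\phi_X(\mathcal K)]\le 40\left(1+\frac{3k}{\ell}\right)\alpha\,\phi^*.$$

*In particular, for $\ell=\Omega(k)$, $O(\log(\psi/\phi^*))$ rounds give an $O(\alpha)$-approximation.*

The number of rounds is written as $O(\log\psi)$ in [4]. That expression depends on the unit of length and presupposes a scale on which $\phi^*=\Omega(1)$, in which case it follows from ours. For example, if distinct points are at least 1 apart, then $\phi^*>0$ implies $\phi^*\ge1/2$. On that scale, in the degenerate case $\phi^*=0$, Corollary 3 below and Markov's inequality show that $O(\log(\psi/\delta))$ rounds reach cost zero with probability at least $1-\delta$.

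### 3.3 A glimpse of the analysis

At least half of the points of an optimal cluster $A$ lie near its centroid. A center close to any one of these points serves all of $A$ well. So if $A$ has a large excess, each of these points must be far from the current centers, and the round is likely to sample one of them. The sampled point is then at distance zero from a center, and the same reasoning shows that no excess remains.

## 4. ANALYSIS

In this section we prove Theorem 1. Throughout, let

$$\rho=\frac{4k}{4k+\ell}.$$

The key step is the following bound for one round.

**THEOREM 2.** *If a round of Algorithm 1 starts with centers $\mathcal C$ and samples $\mathcal C'$, then*

$$E[\phi_X(\mathcal C\cup\mathcal C')]\le5\phi^*+\rho\,\phi_X(\mathcal C).$$

This implies (1.1), which is Theorem 2 of [4]. Indeed, let $s=\ell/(2k)$. Since $1-e^{-s}\le s$, we have $\beta\ge e^{-s}$, and so

$$\frac{1+\beta}{2}\ge\frac{1+e^{-s}}{2}=\frac1{1+\tanh(s/2)}\ge\frac1{1+s/2}=\rho.$$

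We first derive the consequences of Theorem 2.

**COROLLARY 3.** *The cost $\phi^{(i)}$ after $i$ rounds satisfies*

$$E[\phi^{(i)}]\le\rho^i\psi+\left(5+\frac{20k}{\ell}\right)\phi^*.$$

PROOF. We have $\phi^{(0)}=\psi$ and, by Theorem 2, $E[\phi^{(i+1)}]\le5\phi^*+\rho E[\phi^{(i)}]$. Unroll this recurrence and use $\sum_{j\ge0}\rho^j=1+4k/\ell$. □

PROOF OF THEOREM 1. The choice of $r$ gives $\rho^r\psi\le\phi^*$, so $E[\phi^{(r)}]\le(6+20k/\ell)\phi^*$. The cost of centers $\mathcal S$ on the weighted instance is $W(\mathcal S)=\sum_{x\in X}d^2(\pi(x),\mathcal S)$. Applying (3.1) to $x$ and $\pi(x)$, in both orders, and summing over $x$ gives

$$\phi_X(\mathcal K)\le2\phi^{(r)}+2W(\mathcal K),\qquad W(\mathcal C^*)\le2\phi^{(r)}+2\phi^*.$$

Given the weighted instance, the expectation of $W(\mathcal K)$ is at most $\alpha W(\mathcal C^*)$. Since $\alpha\ge1$, it follows that

$$E[\phi_X(\mathcal K)]\le(2+4\alpha)E[\phi^{(r)}]+4\alpha\phi^*\le\left(40+\frac{120k}{\ell}\right)\alpha\phi^*.\qquad\square$$

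It remains to prove Theorem 2. Define the *core* of an optimal cluster $A$, and its *excess* with respect to centers $\mathcal S$, by

$$\mathrm{core}(A)=\left\{x\in A:\ \|x-\mu_A\|^2\le\frac{2\phi_A^*}{|A|}\right\},\qquad \xi_A(\mathcal S)=\max\{0,\ \phi_A(\mathcal S)-5\phi_A^*\}.$$

The average of $\|x-\mu_A\|^2$ over $A$ is $\phi_A^*/|A|$, so the core contains at least half of the points of $A$.

**LEMMA 4.** *For every $x\in\mathrm{core}(A)$ and every set $\mathcal S$ of centers,*

$$\xi_A(\mathcal S)\le2|A|\,d^2(x,\mathcal S).$$

PROOF. By (3.2), (3.1), and the definition of the core,

$$\phi_A(\mathcal S)\le\phi_A^*+2|A|\,\|\mu_A-x\|^2+2|A|\,d^2(x,\mathcal S)\le5\phi_A^*+2|A|\,d^2(x,\mathcal S).\qquad\square$$

PROOF OF THEOREM 2. Write $\phi=\phi_X(\mathcal C)$, which we may assume is positive, and let $\xi_A=\xi_A(\mathcal C)$ and $\xi'_A=\xi_A(\mathcal C\cup\mathcal C')$.

Apply Lemma 4 with $\mathcal S=\mathcal C$. Each of the at least $|A|/2$ core points has $d^2(x,\mathcal C)\ge\xi_A/(2|A|)$, so together they cost at least $\xi_A/4$. Also, $1-p_x\le\exp(-\ell d^2(x,\mathcal C)/\phi)$, including when $p_x=1$. Hence the probability that the round misses the core is

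$$q_A=\prod_{x\in\mathrm{core}(A)}(1-p_x)\le\exp\left(-\frac{\ell\xi_A}{4\phi}\right)\le\frac1{1+\ell\xi_A/(4\phi)}.\tag{4.1}$$

Now apply Lemma 4 with $\mathcal S=\mathcal C\cup\mathcal C'$. If a core point is sampled, it gives $\xi_A'=0$. In any event $\xi'_A\le\xi_A$. Therefore

$$E[\xi'_A]\le q_A\xi_A\le f(\xi_A),\qquad\text{where } f(z)=\frac{z}{1+\ell z/(4\phi)}.$$

The function $f$ is concave and increasing on $[0,\infty)$, and $\sum_A\xi_A\le\phi$. Summing over the $k$ clusters and using Jensen's inequality,

$$E[\phi_X(\mathcal C\cup\mathcal C')]\le5\phi^*+\sum_Af(\xi_A)\le5\phi^*+kf(\phi/k)=5\phi^*+\rho\phi.\qquad\square$$

This completes the proof of the main theorem. We end with a by-product. Rozhoň [9] showed, by a separate three-case argument using Chernoff bounds, that slightly fewer than logarithmically many rounds suffice. Inequality (4.1) gives the same saving directly, although without his failure probability, which is exponentially small in a power of $k$.

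**COROLLARY 5.** *Let $\phi^*>0$ and $\gamma=\psi/\phi^*$. For every $r\ge1$,*

$$\Pr[\phi^{(r)}>10\phi^*]\le\frac{8k}{\ell}\cdot\frac{\gamma^{1/r}}{r}.$$

*For $\ell=\Omega(k)$ and $r=\lceil2\ln\gamma/\ln\ln\gamma\rceil$, this tends to zero as $\gamma\to\infty$.*

PROOF. Rearranging (4.1) gives $E[\xi_A']/\phi\le q_A\xi_A/\phi\le(4/\ell)(1-q_A)$. A cluster with positive excess loses all of it with probability at least $1-q_A$, and a cluster with zero excess never regains any. So $E[\sum_A\xi'_A]/\phi$ is at most $4/\ell$ times the expected number of clusters that lose their excess in the round.

Let $\xi^{(i)}$ be the total excess after round $i$, and let $Z=\sum_{i=1}^r\xi^{(i)}/\phi^{(i-1)}$, with $0/0=0$. Each cluster loses its excess at most once, so $E[Z]\le4k/\ell$.

If $\phi^{(r)}>10\phi^*$, then $\xi^{(i)}\ge\phi^{(i)}-5\phi^*\ge\phi^{(i)}/2$ for all $i\le r$. By the inequality of arithmetic and geometric means,

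$$Z\ge\frac12\sum_{i=1}^r\frac{\phi^{(i)}}{\phi^{(i-1)}}\ge\frac r2\left(\frac{\phi^{(r)}}{\psi}\right)^{1/r}\ge\frac r2\,\gamma^{-1/r}.$$

Markov's inequality gives the bound. For the last claim, note that the stated $r$ has $\gamma^{1/r}\le\sqrt{\ln\gamma}$. □

## 5. CONCLUSIONS

We derived the approximation guarantee of $k$-means|| from one inequality, which bounds the excess of an optimal cluster in terms of the cost of any one of its core points. The argument improves the constants of [4] and uses neither duality nor the analysis of $k$-means++.

The proof ignores every sampled point outside the cores. We leave open whether an equally short argument can reach the smaller contraction factors of [8].
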